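# Approximate Inference Below the AND/OR Depth Bound, for Likely or Randomly Drawn Evidence

Claude

*Autonomous unpublished manuscript*

## Abstract

Depth-first AND/OR search computes the probability $P(e)$ of evidence in a belief network in linear space and time $O(nk^m)$, for $n$ variables, domain size $k$ and a legal tree of depth $m$. At tree-width $w$ the best depth can be about $w\log_2 n$. We lower this exponent in two settings, for approximate answers and arbitrary probability tables.

Given a tree decomposition, a deterministic algorithm computes $P(e)$ to within $2^{-b}$ in polynomial space and, up to polynomial factors, time $k^{(w+1)(\log_2 b+O(1))}$. For constant relative error, $\log\log(1/P(e))$ thus takes the place of $\log n$.

Given a path decomposition of width $p$, and evidence drawn from the network itself, a randomized algorithm has expected relative error $\varepsilon$ in linear space and time $O(n^4k^{p+1}/\varepsilon^2)$. The path-width is below both $m$ and $(w+1)(\log_3 n+2)$. The worst-case bound for exact inference is not improved.

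## 1 Introduction

Memory is often the scarce resource in probabilistic inference. Dechter's AND/OR search spaces [Dechter] describe what it costs to do without it. With full caching, time and space are exponential in the tree-width $w$. Without caching, space is linear and time is $O(nk^m)$, where the depth $m$ of the legal tree can be made $O(w\log n)$ (Theorems 3–5 there). Recursive conditioning gives the same guarantee [Darwiche2001].

We know of no classical polynomial-space algorithm that improves the leading term $w\log_2 n$ of this exponent on general networks. For satisfiability, it is conjectured that time $2^{o(w\log n)}$ requires space exponential in $w$ [Allender et al.2014]. The usual alternative is to accept an approximation and sample. Forward sampling [Henrion1988] needs little memory, but a relative estimate takes about $1/P(e)$ trials, which is commonly exponential in the number of observations.

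This paper gives two approximation algorithms that improve on both options. Neither assumes positive tables, bounded degree or decay of correlations.

The first is deterministic and is correct for all evidence. Given a tree decomposition of width $w$, it computes $P(e)$ to within $2^{-b}$ in polynomial space and time
$$\mathrm{poly}\cdot k^{(w+1)(\log_2 r+O(1))},\qquad r=\left\lceil \frac{b}{\log_2(nk^{w+1})}\right\rceil .$$
The logarithm in the exponent is now charged to the precision instead of the size of the network. For tables of fixed precision, $b=O(n)$ gives the exact answer and recovers the known exponent. For constant relative error and $P(e)\ge 2^{-n^{o(1)}}$, the exponent is $o(w\log n)$.

The second is randomized and does not need $P(e)$ to be large. Its guarantee is an average over evidence drawn from the network. Given a path decomposition of width $p$, it achieves expected relative error $\varepsilon$ with $O(n)$ stored numbers and $O(n^4k^{p+1}/\varepsilon^2)$ operations. For this task, linear space suffices to reach the exponent of the fully cached OR search graph. In terms of tree-width, the leading term drops from $w\log_2 n$ to $w\log_3 n$ on every network.

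Section 2 fixes notation. Section 3 computes coarse estimates of messages, and Section 4 refines them to any precision. Section 5 treats randomly drawn evidence. Section 6 discusses limitations and the origin of the techniques.

## 2 Preliminaries and Background

**Belief networks.** A belief network has $n$ variables with domains of size at most $k\ge2$, a directed acyclic graph over them, and a conditional probability table (CPT) $P_i(x_i\mid x_{pa_i})$ for each variable. A set $E$ of variables is *observed*, with values $e$. The other $\ell\ge1$ variables are *hidden*. The probability $P(e)$ is the sum of $\prod_iP_i$ over the hidden variables.

The graph $G$ joins two hidden variables if they occur in a common CPT. It is the moral graph with $E$ deleted, so every bound below also holds with the parameters of the moral graph.

**Width and depth.** A *tree decomposition* of $G$ is a tree with a bag of variables $\chi(v)$ at each node. Every edge of $G$ lies in a bag, and the bags containing a given variable form a nonempty subtree. Its *width* is the largest bag size minus one. It is a *path decomposition* if the tree is a path. A *legal tree* is a rooted tree on the variables in which every edge of $G$ joins an ancestor to a descendant. Its *depth* is the largest number of variables on a path from the root. Decompositions are part of the input, and we may assume they have at most $n$ nodes.

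**Costs.** The tables are read-only and allow random access. In Sections 3 and 4 their entries are multiples of $1/\Delta$ for an integer $\Delta$, and we count bits. There "poly" denotes a polynomial of absolute degree in $n$, $b$, $\log k$ and $\log\Delta$. In Section 5 we count arithmetic operations, table lookups and stored numbers, as is usual for AND/OR search.

DEFINITION **1 (clamped sum)** *Let $U$ be a set of hidden variables, and let $F$ be a set of CPTs that includes the CPT of each variable in $U$. Fix values for all variables outside $U$. The resulting* clamped sum *is $\sum_{x_U}\prod_{P_i\in F}P_i$.*

**Proposition 1** *Every clamped sum lies in $[0,1]$.*

*Proof.* Discard the CPTs of variables outside $U$, which are at most 1. Summing out $U$ in reverse topological order then gives 1. □

## 3 Coarse Estimates Without Caching

### 3.1 The Message Equations

By copying bags and adding empty ones, we bring a tree decomposition of width $w$ to the following form. It is rooted, the root bag is empty, and each internal node has two children. Each CPT sits at its own leaf, whose bag contains the hidden variables of its scope. The remaining leaves carry the constant 1. The number $q$ of nodes satisfies $n\le q=O(n)$. Write $T_v$ for the subtree rooted at $v$, and put
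$$M=q\,k^{w+1}.$$

A *state* is a pair $(v,y)$, where $y$ is an assignment to $\chi(v)$. There are at most $M$ states. The *message* $g(v,y)$ is the product of the CPTs in $T_v$, summed over the variables that occur in $T_v$ but not in $\chi(v)$. The root has a single state $s_0$, and $g(s_0)=P(e)$.

For a vector $u$ indexed by states, let $(Lu)(v,y)$ be the sum of $u(v',y')$, where $v'$ is the left child of $v$ and $y'$ agrees with $y$ on shared variables. Define $R$ likewise for the right child. Both are zero at leaves. Let $\varphi$ hold the leaf functions and be zero at internal nodes. With $\odot$ denoting the entrywise product,
$$g=\varphi+(Lg)\odot(Rg).\tag{1}$$

The Jacobian of the right side at $u$ is $J(u)=\mathrm{diag}(Ru)L+\mathrm{diag}(Lu)R$. It links a node only to its children, so it is nilpotent. Let
$$K=(I-J(g))^{-1}=\sum_{i\ge0}J(g)^i .$$

**Proposition 2** *Each entry of $g$, $Lg$, $Rg$ and $K$ is either zero or a clamped sum that can be read off from its indices.*

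*Proof.* For $g$, $Lg$ and $Rg$, a summed variable occurs only in bags of the subtree concerned. Its CPT therefore lies in that subtree.

The entry $K[(v,y),(v',y')]$ is zero unless $v'\in T_v$ and $y,y'$ agree. In that case it is a sum over sequences of bag assignments along the path from $v$ to $v'$. The sequences start at $y$, end at $y'$, and agree at consecutive nodes. Each contributes the product of the entries of $Lg$ or $Rg$ for the subtrees that branch off the path above $v'$.

Such sequences are exactly the joint assignments to the bags on the path that extend $y$ and $y'$. Expanding the messages gives the product of the CPTs in $T_v\setminus T_{v'}$, summed over the variables of that part outside $\chi(v)\cup\chi(v')$. These variables occur nowhere else, so their CPTs are included. □

### 3.2 Deterministic Forward Sampling

The next argument adapts the search for good hash functions in [Nisan1994] to a tree decomposition. The decomposition need not follow the direction of the arcs.

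**Proposition 3** *For $0<\delta<1$, a deterministic algorithm estimates any clamped sum to within $\delta$ in time $(M/\delta)^{O(1)}\mathrm{poly}$, using space polynomial in $n$, $\log(M/\delta)$ and $\log\Delta$. The estimate lies in $[0,1]$ and is a multiple of $1/Q$, where $Q$ is the least prime above $4M^3/\delta^2$.*

*Proof.* Let $U$ and $F$ define the sum. Restrict all bags to $U$, and replace the CPTs outside $F$ by 1.

*Seeds.* Give each CPT in $F$ a seed $\sigma_i\in\{0,\dots,Q-1\}$. For given parent values, divide $[0,1)$ into intervals of lengths $P_i(\cdot\mid x_{pa_i})$. The seed *selects* the value whose interval contains $\sigma_i/Q$. Replace $P_i$ by the indicator that $x_i$ is the selected value.

For fixed seeds these indicators are CPTs with entries 0 and 1. By Proposition 1, each of their clamped sums is 0 or 1. It is evaluated in one topological sweep, which gives each summed variable its selected value and checks the remaining indicators. Let $Y$ be the clamped sum of the indicators for $U$ and $F$.

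If the numbers $\sigma_i/Q$ were independent uniform reals, $\mathbb E Y$ would be the desired sum. Round those reals down to multiples of $1/Q$. As long as the rounded and unrounded sweeps agree, the next selection differs with probability at most $k/Q$. Independent uniform seeds therefore give an error of at most $nk/Q\le\delta/2$.

*Using one seed.* Assign a map $h_v(\sigma)=c_v\sigma+d_v \bmod Q$ to each internal node. A node that receives seed $\sigma$ passes $\sigma$ to its left child and $h_v(\sigma)$ to its right child. The message of the indicators at $(v,y)$ is then $\alpha_y(\sigma)\,\beta_y(h_v(\sigma))$. Here $\alpha_y$ and $\beta_y$ are the 0/1 clamped sums of the two child subtrees, as functions of the seeds they receive.

Put $\eta=\delta/(2M)$. Working from the leaves upward, choose $h_v$ so that for every $y$
$$\big|\,\mathbb E_\sigma[\alpha_y(\sigma)\beta_y(h_v(\sigma))]-\mathbb E\alpha_y\,\mathbb E\beta_y\,\big|\le\eta.\tag{2}$$
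For uniform $c_v,d_v$ the values of $h_v$ are uniform and pairwise independent. The first average in (2) then has mean $\mathbb E\alpha_y\,\mathbb E\beta_y$ and variance at most $1/Q$. By Chebyshev's inequality, (2) fails for some $y$ with probability at most $M/(Q\eta^2)<1$. So a good map exists. We find the first one by enumerating $c_v,d_v,y,\sigma$, and we store only $c_v,d_v$. The output is the average of $Y$ over the $Q$ seeds of the root.

*Error.* Switch the internal nodes one at a time, parents before children, to passing two fresh independent seeds. Just before $v$ is switched, its seed is uniform and independent of the seeds at the leaves outside $T_v$. Moreover
$$Y=\sum_y o_y\,\alpha_y\,\beta_y,$$
where $o_y\in\{0,1\}$ is the clamped sum of the indicators outside $T_v$, summed over the variables that do not occur in $T_v$. By (2), the switch changes $\mathbb EY$ by at most $k^{w+1}\eta$. After all switches the seeds are independent, and the total change is at most $M\eta=\delta/2$. □

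## 4 Replacing Size by Precision

Using Proposition 3 with $\delta=2^{-b}$ would take time exponential in $b$. Instead we fix $\delta=M^{-8}$ and correct the error algebraically. We assume $M\ge18$, since small $M$ will be handled directly.

Let $\tilde g$ and $\tilde K$ be the entrywise estimates of $g$ and $K$ given by Propositions 2 and 3. They are never stored. Each entry is recomputed when needed, always with the same result.

### 4.1 A Series for the Error

Let $z=g-\tilde g$. Substituting in (1) gives
$$(I-J(\tilde g))z=\rho+(Lz)\odot(Rz),\qquad \rho=\varphi+(L\tilde g)\odot(R\tilde g)-\tilde g .$$
Multiply by $\tilde K$, and put $a=\tilde K\rho$ and $\Gamma=I-\tilde K(I-J(\tilde g))$. Then
$$z=a+\Gamma z+\tilde K\big((Lz)\odot(Rz)\big).\tag{3}$$
Define $z_1=a$ and, for $j\ge2$,
$$z_j=\Gamma z_{j-1}+\tilde K\sum_{i=1}^{j-2}(Lz_i)\odot(Rz_{j-1-i}).\tag{4}$$

**Proposition 4** *For every $r\ge1$, $\ \big|P(e)-\tilde g(s_0)-\sum_{j\le r}z_j(s_0)\big|\le M^{-r}$.*

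*Proof.* Use the maximum norm on vectors and the induced norm on matrices. The matrices $L,R,\tilde K$ have norm at most $M$, so the bilinear map in (3) has norm at most $M^3$. By Propositions 1–3,
$$\|J(g)\|\le2M,\qquad \|J(\tilde g)-J(g)\|\le2M^2\delta,\qquad\|K-\tilde K\|\le M\delta .$$
Since $\Gamma=(K-\tilde K)(I-J(g))+\tilde K(J(\tilde g)-J(g))$, we get $\|\Gamma\|\le5M^3\delta\le M^{-4}$. From (3) and $\|z\|\le\delta$ we get $\|a\|\le\delta+M^{-4}\delta+M^3\delta^2\le M^{-7}$.

Unfolding (4) writes $z_j$ as a sum over ordered trees with $j$ nodes and at most two children per node. There are at most $3^j$ such trees. A tree with $n_1$ unary and $n_2$ binary nodes has $n_2+1$ leaves, and $j=1+n_1+2n_2$. Its term has norm at most
$$M^{-7(n_2+1)-4n_1+3n_2}\le M^{-5-2j}.$$
Hence $\|z_j\|\le M^{-5-j}$. The series $z^*=\sum_jz_j$ converges absolutely, satisfies (3), and has norm at most $M^{-5}$.

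Subtracting the two instances of (3) gives $\|z-z^*\|\le(M^{-4}+2M^{-2})\|z-z^*\|$, so $z=z^*$. The terms with $j>r$ have total norm at most $M^{-r}$. □

### 4.2 Searching the Correction Trees

The terms we keep are trees with at most $r$ nodes, however large the network is. Conditioning on such a tree requires only about $\log_2 r$ levels.

DEFINITION **2 (correction tree)** *A* label *is a pair $(s,\tau)$ of a state and an arity $\tau\in\{0,1,2\}$. A* slot *is a label together with a child position $1\le i\le\tau$. Put*
$$A_{1,1}=I,\quad A_{2,1}=L,\quad A_{2,2}=R,\qquad O_0=\mathrm{diag}(a),\quad O_1=\Gamma,\quad O_2=\tilde K .$$
*Placing a node labeled $(s',\tau')$ in the slot $((s,\tau),i)$ has weight $(A_{\tau,i}O_{\tau'})[s,s']$. A* correction tree *is an ordered labeled tree in which each node has as many children as its arity, and whose root is placed in a given slot. Its weight is the product of the weights of all its placements.*

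By induction on $j$ using (4), the correction trees with $j$ nodes in slot $((s,\tau),i)$ have total weight $(A_{\tau,i}z_j)(s)$. For the slot $((s_0,1),1)$ this is $z_j(s_0)$. A placement weight is obtained from $\tilde g$ and $\tilde K$ by a constant number of nested sums over states. It can therefore be computed in time $M^{O(1)}\mathrm{poly}$ and polynomial space.

Divide the labels of each arity into at most $\lceil M/B\rceil$ *blocks* of at most $B$ labels, where $B$ is chosen below. A *hole* is a vector $h$ indexed by one block. A *fragment* with a list $H$ of holes is like a correction tree, except that each hole in $H$ occupies exactly one childless node. That node takes any label $\lambda$ in the hole's block, regardless of arity, and contributes the extra factor $h(\lambda)$. The other nodes are *free*.

```
procedure EVAL(Λ, H, j)
Input:  at most B slots Λ, a list H of holes, an integer j ≥ 0.
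Output: for each slot in Λ, the total weight of the fragments
        placed there that have holes H and j free nodes.

1. if j = 0:
     if H is a single hole h, return for each slot
        the sum over λ of weight(slot, λ)·h(λ);
     otherwise return zeros.
2. out ← 0
3. for each block β, of arity τ,
   each j_0 + ... + j_τ = j − 1 with j_0 < j/2 and all j_i ≤ j/2,
   and each distribution of H into H_0, ..., H_τ:
     h ← entrywise product over i = 1..τ of EVAL(β×{i}, H_i, j_i)
         (all ones if τ = 0)
     out ← out + EVAL(Λ, H_0 with h appended, j_0)
4. return out
```

Figure 1: Summing the weights of fragments.

**Proposition 5** *EVAL is correct. Started with no holes and $j\le r$, it recurses to depth at most $\log_2r+1$, and each call makes at most $9r^4\lceil M/B\rceil$ further calls.*

*Proof.* A fragment without free nodes is a single hole, which is step 1.

Let $j\ge1$. The nodes whose subtrees contain more than $j/2$ free nodes form a path from the root. Its last node is the unique free node with fewer than $j/2$ free nodes outside its subtree and at most $j/2$ in each child subtree. Cutting there gives one fragment for each child, and an upper fragment in which the node becomes a hole. Conversely, any fragments of the sizes listed in step 3 join into a fragment whose distinguished node is the joint. Weights multiply, so step 3 counts every fragment once with its correct weight.

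Each call at least halves $j$ and adds at most one hole. A call with $j\ge1$ thus has at most $\log_2r$ holes, which can be distributed in at most $3^{\log_2r}\le r^2$ ways. There are at most $r^2$ choices of sizes and $3\lceil M/B\rceil$ blocks. Each combination makes at most three calls. □

THEOREM **1** *There are an absolute constant $c$ and a deterministic algorithm with the following property. Given a belief network, any evidence $e$, a tree decomposition of $G$ of width $w$, and an integer $b\ge1$, it computes $P(e)$ to within $2^{-b}$ in space* poly *and time*
$$\mathrm{poly}\cdot k^{(w+1)(\log_2r+c)},\qquad r=\lceil b/\log_2(nk^{w+1})\rceil .$$

*Proof.* Let $B=18r^4q$, which is polynomial. If $M<B$, solve (1) exactly from the leaves upward, storing all messages.

Otherwise $M\ge18$, and we output $\tilde g(s_0)+\sum_{j\le r}z_j(s_0)$, computing each term by EVAL. By Proposition 4 the error is at most $M^{-r}\le2^{-b}$.

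By Proposition 5, each call makes at most $18r^4M/B=k^{w+1}$ further calls. Each term thus takes at most $2k^{(w+1)(\log_2r+1)}$ calls. A call with $j=0$ evaluates at most $B^2$ weights, each in time $M^{O(1)}\mathrm{poly}=k^{O(w+1)}\mathrm{poly}$. This gives the time bound.

The recursion stores $O(B(1+\log r))$ numbers. Weights are multiples of $1/(\Delta Q^3)$ of magnitude $M^{O(1)}$. Each stored number is a sum of at most $(rM)^{O(r)}$ products of at most $r$ weights, so it has polynomially many bits. □

Since $P(e)$ is a multiple of $\Delta^{-n}$, taking $b=\lceil n\log_2\Delta\rceil+2$ and rounding gives it exactly. For fixed $\Delta$ the exponent is then at most $(w+1)(\log_2n+O(1))$. So Theorem 1 includes the known tree-width bound, with polynomial in place of linear space.

**Corollary 1** *Given a tree decomposition of width $w$, evidence with $P(e)>0$, and $0<\varepsilon\le1$, one can compute $P(e)$ deterministically with relative error $\varepsilon$ within the bounds of Theorem 1 for $b=\lceil2\log_2(3/(\varepsilon P(e)))\rceil$. No lower bound on $P(e)$ need be supplied.*

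*Proof.* Run Theorem 1 for $b=1,2,4,\dots$ until the estimate is at least $2^{-b}(1+1/\varepsilon)$. At that point $2^{-b}\le\varepsilon P(e)$. The test is sure to succeed once $2^{-b}\le\varepsilon P(e)/3$. □

**Example 2** *Let $\varepsilon$ be constant. If the CPT entries of the observed variables are at least a constant $\lambda>0$, then $P(e)\ge\lambda^{|E|}$. The exponent is at most $(w+1)(\log_2|E|+O(1))$ for $E\ne\emptyset$, however many variables are hidden.*

*For a numerical comparison, take $k=2$, $w=\log^2n$ and $P(e)=2^{-\log^5n}$. The bound for full caching has superpolynomial space. The bound for AND/OR tree search is $2^{\Theta(\log^3n)}$, and forward sampling takes about $2^{\log^5n}$ trials. Corollary 1 takes time $2^{O(\log^2n\,\log\log n)}$ in polynomial space.*

## 5 Linear Space for Randomly Drawn Evidence

When a constant fraction of the variables is observed, $P(e)$ is usually $2^{-\Omega(n)}$ and Corollary 1 gains nothing. We now fix the set $E$ and let $e$ have the distribution that the network assigns to it.

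Order the hidden variables as $X_1,\dots,X_\ell$. The *front* $S_t$ is the set of variables among $X_1,\dots,X_t$ that have a neighbor after $X_t$. Given a path decomposition of width $p$, order the variables by first appearance. Then $S_t\cup\{X_{t+1}\}$ lies in one bag, so $|S_t|\le p$. We use only this property of the ordering.

Put each CPT in the bucket of its last hidden variable, or in bucket 1 if it has none. Let $f_t$ be the product of bucket $t$, with $e$ substituted. Define
$$W_t(x_{\le t})=\prod_{i\le t}f_i,\qquad Z_t=\sum_{x_{\le t}}W_t,\qquad V_t(x_{\le t})=\sum_{x_{>t}}\prod_{i>t}f_i .$$
The function $V_t$ depends on $x_{\le t}$ only through its restriction $y$ to $S_t$.

DEFINITION **3 (split weight)** *The* split weight *at position $t$ is $\Phi_t(e)=Z_t\sum_yV_t(y)$.*

The split weight lets the two sides of the front disagree. For particular evidence it can be far larger than $P(e)$, but its sum over all evidence is small.

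**Proposition 6** *For every belief network and $1\le t\le\ell$, the sum $\sum_e\Phi_t(e)$ equals the number of assignments to $S_t$.*

*Proof.* The sum is a product of all the CPTs, summed over all the variables, with each variable of $S_t$ present in two copies. Buckets $1,\dots,t$ read one copy, and the later buckets read the other. Call the copy read by the variable's own CPT the *original*, and the other one the *spare*.

Fix the spares. This replaces some parent arguments by constants. What remains is a belief network on the originals and the unduplicated variables, including the observed ones. Its CPT product sums to 1. Summing over the spares proves the claim. □

### 5.1 A Population That Is Never Stored

We define a particle filter with stratified resampling [Kitagawa1996] on the OR search tree. The population $\Pi_0$ is a list of $N$ empty assignments.

Given $\Pi_{t-1}$, list in order the extensions of its members by the values of $X_t$. Give each extension a half-open interval of length $f_t$, and place the intervals consecutively in $[0,G_t)$, where $G_t$ is their total length. If $G_t=0$, stop with estimate 0. Otherwise, for $0\le j<N$, member $j$ of $\Pi_t$ is the extension whose interval contains
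$$\theta_{t,j}=(j+U_{t,j})\,G_t/N,\qquad U_{t,j}=(\xi_t+j\zeta_t)\bmod1 .$$
All the $\xi_t,\zeta_t$ are independent and uniform in $[0,1)$. For fixed $t$, the $U_{t,j}$ are then uniform and pairwise independent. Put $C_t=\prod_{i\le t}(G_i/N)$. The estimate of $P(e)$ is $C_\ell$.

```
procedure REPLAY(N)
1. for T = 1..ℓ:
     draw ξ_T and ζ_T
     sum[t] ← 0 and next[t] ← 0 for all t ≤ T
     repeat N times: EXTEND(1, T)
     G_T ← sum[T]; if G_T = 0 return 0
2. return the product of G_t/N over t = 1..ℓ

procedure EXTEND(t, T)
for each value v of X_t:
   x_t ← v;  sum[t] ← sum[t] + f_t(x_1, ..., x_t)
   while t < T and next[t] < N and θ(t, next[t]) < sum[t]:
      next[t] ← next[t] + 1;  EXTEND(t+1, T)
```

Figure 2: Regenerating the populations depth-first.

**Proposition 7** *REPLAY computes $C_\ell$ with $O(n)$ stored numbers and $O(n^2kN)$ operations. One further pass lists $\Pi_\ell$.*

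*Proof.* The points $\theta_{t,j}$ increase with $j$. By induction on $t\le T$, pass $T$ enters EXTEND$(t,T)$ exactly $N$ times, with $x_{<t}$ running through $\Pi_{t-1}$ in order. Hence it computes $G_T$. The buckets contain $n$ CPTs in total, so a pass costs $O(nkN)$. Each level stores a constant number of values. □

For a function $\psi$ of $x_{\le t}$, define
$$\mu_t(\psi)=\frac{C_t}{N}\sum_{x\in\Pi_t}\psi(x),\qquad \nu_t(\psi)=\frac{C_{t-1}}N\sum_{x\in\Pi_{t-1}}\sum_vf_t(x,v)\psi(x,v).$$
If the run stops at step $t$, set $C_i$, $\mu_i$ and $\nu_i$ to zero for all $i\ge t$.

**Proposition 8** *For every $e$ and every function $\psi$ from hidden assignments to $[0,1]$,*
$$\mathbb E\Big|\mu_\ell(\psi)-\sum_xW_\ell(x)\psi(x)\Big|\le\sum_{t=1}^{\ell}\sqrt{P(e)\,\Phi_t(e)/N}.$$

*Proof.* Condition on the random choices before step $t$. These determine $G_t$, $C_t$ and $\nu_t$. The points $\theta_{t,j}$ are pairwise independent, and each is uniform in its own part of an equal division of $[0,G_t)$. So for any function $H$, the conditional mean of $\mu_t(H)$ is $\nu_t(H)$, and its conditional variance is at most $C_t\,\nu_t(H^2)/N$.

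By induction, $\mathbb E\,\nu_t(H)=\sum W_tH$. In particular $\mathbb EC_t=\mathbb E\,\nu_t(1)=Z_t$. The Cauchy–Schwarz inequality, used first conditionally and then unconditionally, gives
$$\mathbb E|\mu_t(H)-\nu_t(H)|\le\mathbb E\sqrt{C_t\,\nu_t(H^2)/N}\le\sqrt{Z_t\textstyle\sum W_tH^2/N}.\tag{5}$$

Take $H_t=\sum_{x_{>t}}\psi\prod_{i>t}f_i$, so that $0\le H_t\le V_t$. Since $\nu_t(H_t)=\mu_{t-1}(H_{t-1})$, the error in the proposition telescopes to $\sum_t\big(\mu_t(H_t)-\nu_t(H_t)\big)$.

Let $\bar W_t(y)$ be the sum of $W_t$ over the prefixes that agree with $y$ on $S_t$. The nonnegative terms $\bar W_t(y)V_t(y)$ add up to $P(e)$, so each is at most $P(e)$. Therefore
$$\sum W_tH_t^2\le\sum_y\bar W_t(y)V_t(y)^2\le P(e)\sum_yV_t(y).$$
Substitute this in (5) and sum over $t$. □

THEOREM **3** *Consider any belief network, any set $E$ of observed variables, an ordering with fronts of size at most $p$, and $0<\varepsilon\le1$. With $N=\lceil n^2k^p/\varepsilon^2\rceil$, REPLAY uses $O(n)$ stored numbers and $O(n^4k^{p+1}/\varepsilon^2)$ operations. If $e$ is drawn from the network, then*
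$$\mathbb E\,\big|C_\ell/P(e)-1\big|\le\varepsilon,$$
*where the expectation is over $e$ and the algorithm's choices. Under the same distribution, the frequency of any given event in $\Pi_\ell$ differs from its posterior probability by at most $2\varepsilon$ in expectation. The frequency is taken to be 0 if the run stops.*

*Proof.* Proposition 7 gives the costs. Sum Proposition 8 over $e$. By the Cauchy–Schwarz inequality and Proposition 6, the right side is at most
$$\sum_{t=1}^\ell\sqrt{\textstyle\sum_eP(e)}\;\sqrt{\textstyle\sum_e\Phi_t(e)/N}\le n\sqrt{k^p/N}\le\varepsilon .$$
For $\psi=1$ this says $\sum_e\mathbb E|C_\ell-P(e)|\le\varepsilon$, which gives the first claim.

Now let $\psi$ be the indicator of the event, $\hat\psi$ its frequency and $\bar\psi$ its posterior probability. Since $\mu_\ell(\psi)=C_\ell\hat\psi$ and $0\le\hat\psi\le1$,
$$P(e)\,|\hat\psi-\bar\psi|\le|P(e)-C_\ell|+|\mu_\ell(\psi)-P(e)\bar\psi| .$$
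After taking expectations and summing over $e$, each term on the right contributes at most $\varepsilon$. □

The algorithm does not rely on unbounded precision. For rational tables, scale each $f_t$ to be integral. Then only $\lfloor G_tU_{t,j}\rfloor$ affects the selection. Replace it by $u_0+\sum_iu_ij_i\bmod G_t$, where the $j_i$ are the binary digits of $j$ and the $u_i$ are independent uniform residues. These values are uniform and pairwise independent, so the proof is unchanged and polynomially many bits suffice.

### 5.2 Comparison with the Depth Bound

The next inequalities are known; for the second see [Scheffler1990]. We include short proofs.

**Proposition 9** *A legal tree of depth $m$ yields an ordering with $p+1\le m$. A tree decomposition of width $w$ yields one with $p+1\le(w+1)(\log_3n+2)$. Both are found in polynomial time.*

*Proof.* In a depth-first preorder of the legal tree, every member of $S_t$ is a proper ancestor of $X_{t+1}$. This gives the first bound.

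For the second, root a tree with $n'$ nodes at a centroid. The nodes whose subtrees have more than $n'/3$ nodes form a path: the root has at most two such children, and every other node at most one. Removing this path leaves components with at most $n'/3$ nodes.

Walk along the path. At each node, list recursively constructed path decompositions of its attached components, adding that node to every bag. Then list a bag containing the node and its successor, if any. The result is a path decomposition of the tree with bags of size at most $\log_3n'+2$. Apply this to the decomposition tree, and replace each node $v$ by $\chi(v)$. □

**Corollary 2** *For evidence drawn from the network, expected relative error $\varepsilon$ is achievable in linear space and time $O(n^4k^m/\varepsilon^2)$ given a legal tree of depth $m$. Given a tree decomposition of width $w$, it is achievable in linear space and time $O(n^4k^{(w+1)(\log_3n+2)}/\varepsilon^2)$.* □

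**Example 4** *Let each hidden variable have the preceding $w$ hidden variables as parents, and one observed child. Then $p\le w$, and Theorem 3 has exponent $w+1$.*

*The minimal separators of $G$ are runs of $w$ consecutive variables. In a connected graph that is not complete, the least legal-tree depth is the minimum, over minimal separators, of the separator size plus the largest least depth of a remaining component [Deogun et al.1999]. Iterating this shows that every legal tree has depth at least $w(\log_2(\ell/w)-2)$. On these networks, for randomly drawn evidence, Theorem 3 removes the whole logarithmic factor.*

## 6 Conclusions, Discussion, Related Work

We have given two cases in which approximate inference with little memory has a smaller exponent than AND/OR tree search. For additive error $2^{-b}$ and any evidence, $\log b$ replaces $\log n$ in polynomial space. For relative error averaged over the network's own evidence, the path-width replaces the depth in linear space.

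Neither result lowers the worst-case exponent for exact inference, and the constant $c$ in Theorem 1 is large. Theorem 3 does not detect the evidence on which its estimate is poor.

**Relationship with exact counting.** A Boolean constraint network becomes a belief network if its variables are uniform roots and each constraint is an observed deterministic child. Then $G$ is the primal graph, and $P(e)$ is the fraction of assignments that are solutions. Precision $b=\ell+2$ determines their number. Replacing $\log_2r$ by $o(\log r)$ in Theorem 1 would therefore give exact counting in polynomial space and time $2^{o(w\log n)}$, up to polynomial factors. This is the barrier studied in [Allender et al.2014, Pilipczuk & Wrochna2018].

**Relationship with recent exact algorithms.** Refined caching schemes for legal trees are classified in [Deeds et al.2025]. A quantum algorithm takes the square root of the depth bound for finding a most probable explanation in polynomial space [arXiv:2612.38905]. The hyperclique algorithms of [Fischer2026, Alman et al.2026] speed up the kind of sum that arises within one bag. Their saving in the exponent is below one, and does not concern the factor $\log n$.

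**Relationship with derandomization.** Proposition 3 follows [Nisan1994], and sharing seeds across separators is the idea of [Impagliazzo et al.1994]. Improving a coarse inverse by Richardson iteration in small space comes from work on random walks [Ahmadinejad et al.2020]. It was applied to products of stochastic matrices in [Cohen et al.2023, Putterman & Pyne2023], the closest predecessors of Theorem 1. Those products correspond to chains directed along the decomposition, whereas our message equations are nonlinear and the arcs may point either way.

Equation (3) is an approximate Newton equation of the kind used for monotone polynomial systems [Etessami & Yannakakis2009]. EVAL combines depth reduction [Valiant et al.1983] with blocks of states [Barnes et al.1998]. Our contribution is the correction series with $r$ nodes per term for arbitrary belief networks, and its evaluation with leading coefficient one in the exponent.

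**Relationship with particle methods.** Population search governed by an imbalance parameter appears in [Aldous & Vazirani1994], and its depth-first execution in [Grassberger1997]. Regenerating particles from stored seeds appears in [Jun & Bouchard-Côté2014]. The telescoping in Proposition 8 is standard [Del Moral2004]. Duplicating the front is a form of node splitting [Choi et al.2007]. What we add is the identity of Proposition 6. It bounds the average imbalance of every belief network by $k^p$, and so gives a linear-space guarantee that depends on the graph alone.
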